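# INTERMEDIATE GROWTH IN KOHLER'S ELIMINATION METHOD UNDER EVERY CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem considered is this. Kohler's method eliminates $x$ from $Ax+By\ge d$ by finding the extreme rays of the cone

$$wA=0,\qquad w\ge0,$$

one equation at a time. If this cone has few extreme rays, can a linear change of the variables $x$ always keep the intermediate cones small?

It cannot. For each fixed $\theta\in(0,1)$ there are arbitrarily large matrices, with $m$ rows and $m^{O(1/\theta)}$ extreme rays, for which some intermediate cone has at least $2^{m^{1-\theta}}$ extreme rays in every basis. No such cone can have more than $2^m$. These matrices are obtained by random choice.

We also give explicit matrices with at most $m^{13}$ extreme rays for which, in every basis, the cone preceding the last elimination has $2^{\Omega(m^{1/3}\log m)}$. Both results persist under small perturbations of $A$. Some applications to polytopes are given.

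## 1. INTRODUCTION

We shall study the following question.

> Given a real $m\times n$ matrix $A$, we may replace it by $AT$, for any nonsingular $T$, before applying Kohler's method [10] to
> $$Ax+By\ge d. \tag{1.1}$$
> Is there always a $T$ for which the number of inequalities kept at each stage is bounded by a polynomial in $m$ and the final number?

Kohler showed that his final system is as concise as possible when $B$ and $d$ are not known in advance. The intermediate systems can be larger. In his eighth test problem there are 619 inequalities before the last elimination and 288 after it.

His tests can already remove every inequality that is redundant for all $B$ and $d$, so the remaining freedom lies in the choice of what to eliminate next. Reordering the variables is the case in which $T$ is a permutation. A general $T$ lets us project along any sequence of directions in $x$-space.

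We shall prove that even this freedom is insufficient. Section 2 restates the question in terms of subspaces. Section 3 describes a class of matrices whose final systems are small, and the next two sections choose matrices from this class.

(a) In Section 4 the matrix is explicit. The final system has at most $m^{13}$ inequalities, and for every $T$ the preceding one has $2^{\Omega(m^{1/3}\log m)}$.

(b) In Section 5 the matrix is shown to exist by random choice. For fixed $\theta\in(0,1)$ the final system has $m^{O(1/\theta)}$ inequalities, and for every $T$ some intermediate one has at least $2^{m^{1-\theta}}$. If we allow $m^{O(\log m)}$ final inequalities, the lower bound becomes $2^{\Omega(m/\log^6m)}$.

In Section 6 we show that degeneracy plays no part in these results. Earlier work is discussed in Section 7, and applications in Section 8.

## 2. ELIMINATION IN AN ARBITRARY BASIS

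For a subspace $L$ of row vectors in $\mathbb R^n$ let

$$C(L)=\{w\in\mathbb R^m\mid w\ge0,\ wA\in L\},$$

and let $\nu(L)$ be the number of extreme half-lines of this cone. We write $C(0)$ and $\nu(0)$ when $L=\{0\}$.

Substitute $x=Tx'$ in (1.1) and eliminate $x'_1,\dots,x'_j$. With all deletions made, Kohler's method now holds one inequality for each extreme half-line of $C(L)$, where

$$L=\{a\mid\text{the first $j$ components of $aT$ vanish}\}. \tag{2.1}$$

This subspace has dimension $n-j$. A lower bound on $\nu(L)$ for *all* $L$ of dimension $s$ therefore applies, in every basis, when $s$ eliminations remain. Changes of the remaining $x$ variables between eliminations can be absorbed into $T$.

No stronger test of redundancy can evade such a bound.

**Lemma 2.1**

If $B=I$ and $d=0$, then every system of linear inequalities defining the projection after these $j$ eliminations has at least $\nu(L)$ members.

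**Proof:**

Let $x''$ denote the remaining $x'$ variables and $A''$ their columns in $AT$. By [10, Theorem 3.1] the projection is defined by $w(A''x''+y)\ge0$ for all $w\in C(L)$. Setting $x''=0$ in any definition of it gives a definition of the cone dual to $C(L)$. That cone is full-dimensional and has $\nu(L)$ facets.

Q.E.D.

We need the following notation and facts.

(i) $\mathbf 1$ is a vector of ones and $\delta_l$ is the $l$-th unit vector. If $v\ge0$ then $|v|$ is the sum of its components.

(ii) We call $w_i$ the *weight* of the $i$-th row of $A$. The rows of nonzero weight form the *support* of $w$.

(iii) Every element of $C(L)$ is a sum of extreme vectors, whose supports necessarily lie in its own [10, Theorem 4.2].

(iv) An extreme half-line is determined by its support [10, Lemma 4.1]. In particular $\nu(L)<2^m$.

(v) An extreme vector of $C(0)$ has at most $n+1$ nonzero components [10, Theorem 5.3].

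## 3. THE KEY CONSTRUCTION

We shall join two copies of one system so that the constraints of each copy prevent it from making many constraints of the other tight.

Let $N\ge1$ and $M\ge2$ be integers. A *scheme* is a finite list of pairs $(f_i,g_i)$ of vectors in $\mathbb Z^N$, with components at most $M$ in absolute value. For weights $v\ge0$ put

$$f(v)=\sum_i v_if_i,\qquad g(v)=\sum_i v_ig_i .$$

Call a component *low* if it is less than $\frac12$. The scheme is *$r$-safe* if there are nonnegative integers $r_1,r_2$ with $r_1+r_2=r$ such that, whenever $v\ge0$ and $|v|=1$,

(S1) $f(v)$ has at most $r_1$ low components;

(S2) if $f(v)\ge-\frac12\mathbf 1$, then $g(v)$ has at most $r_2$ low components.

**Definition of $A$**

Take a scheme and a positive integer $t$, and put $\varepsilon=1/(6NM)$. The matrix has $n=2N$ columns, divided into a left side and a right side. Its *left rows* are

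$$
\begin{array}{lll}
\text{scheme rows:}&(f_i\ ;\ \varepsilon^3g_i)&\text{one for each pair},\\
\text{repair rows:}&(\delta_l+\varepsilon^4\mathbf 1\ ;\ \varepsilon^2\mathbf 1)&t\text{ copies for each }l=1,\dots,N,\\
\text{slack rows:}&(-\delta_l\ ;\ 0)&\text{one for each }l=1,\dots,N .
\end{array}
$$

Its *right rows* are the same with the two sides interchanged. Multiplication by $\varepsilon^{-4}$ changes none of the cones, and makes the entries integers bounded by a polynomial in $N$ and $M$.

**Theorem 3.1**

If the scheme is $r$-safe, then every nonzero $w\in C(0)$ vanishes on at most $2r$ slack rows. Consequently $\nu(0)\le m^{4r+1}$.

**Proof:**

Let $v,p,u$ be the weights of the left scheme, repair and slack rows, the weights of copies being added together. Let $v',p',u'$ be those of the right rows. The equation $wA=0$ reads

$$u=f(v)+p+\varepsilon^4|p|\mathbf 1+\varepsilon^3g(v')+\varepsilon^2|p'|\mathbf 1, \tag{3.1}$$

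$$u'=f(v')+p'+\varepsilon^4|p'|\mathbf 1+\varepsilon^3g(v)+\varepsilon^2|p|\mathbf 1. \tag{3.2}$$

By symmetry it suffices to show that $u'$ has at most $r$ zeros. Put $S=|v'|+|p'|$. By (S1), all but at most $r_1$ indices $l$ satisfy $f_l(v')\ge\frac12|v'|$, and hence

$$u'_l\ge\varepsilon^4S+\varepsilon^2|p|+\varepsilon^3g_l(v). \tag{3.3}$$

*Case A:* $\varepsilon^4S+\varepsilon^2|p|>\varepsilon^3M|v|$.

The right side of (3.3) is then positive for every $l$.

*Case B:* $\varepsilon^4S+\varepsilon^2|p|\le\varepsilon^3M|v|$.

Here $v\ne0$, since otherwise $w=0$. Both $|p|$ and $\varepsilon^2S$ are at most $\varepsilon M|v|$. Since $u\ge0$ and $\varepsilon M\le1$, equation (3.1) gives

$$f(v)\ge-(2|p|+\varepsilon^2S)\mathbf 1\ge-3\varepsilon M|v|\mathbf 1\ge-\tfrac12|v|\mathbf 1 .$$

By (S2), $g_l(v)>0$ for all but at most $r_2$ indices. Together with (3.3) this proves the first assertion.

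An extreme vector thus uses at least $n-2r$ slack rows, and by (v) at most $2r+1$ other rows. It uses at least one other row, because the slack rows are independent. Its support therefore differs from the set of all slack rows in at least one and at most $4r+1$ places. There are at most $m^{4r+1}$ such supports.

Q.E.D.

Our lower bounds will come from extreme vectors which use many repair rows.

**Lemma 3.2**

If an extreme vector of $C(L)$ uses $j$ repair rows, no two of which are copies of one another, then $\nu(L)\ge t^j$.

**Proof:**

Permuting equal rows preserves $C(L)$. Each of the $j$ rows may therefore be replaced by any of its $t$ copies, and the resulting supports are distinct.

Q.E.D.

**Lemma 3.3**

Let $a=(a^1;a^2)$, where $a^1\ge0$ and $a^2\ge-M\mathbf 1$. There is a set $Z^*$, containing every $l$ with $a^2_l\le-\varepsilon^3/4$, such that $-a$ is a nonnegative combination of

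(a) one copy of each right repair row with $l\in Z^*$, these having positive weights;

(b) the right slack rows with $l\notin Z^*$;

(c) the left slack rows.

These $n$ rows are linearly independent.

**Proof:**

By the intermediate value theorem there is a $\lambda$ between $0$ and $\varepsilon^4NM=\varepsilon^3/6$ such that

$$\lambda=\varepsilon^4\sum_l\max(-a^2_l-\lambda,\,0).$$

Put $p_l=\max(-a^2_l-\lambda,0)$ and $Z^*=\{l\mid p_l>0\}$. This set contains the required indices, since $\lambda<\varepsilon^3/4$. Adding the right repair rows to $a$, with weights $p$, gives

$$(a^1+\varepsilon^2|p|\mathbf 1\ ;\ a^2+p+\lambda\mathbf 1).$$

This vector is nonnegative and vanishes in the right columns $Z^*$, so the rows (b) and (c) can cancel it.

In those columns the rows (b) and (c) vanish, while the rows (a) form the identity plus $\varepsilon^4$ times a matrix of ones, which is nonsingular. Since the slack rows are independent, so are all $n$ rows.

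Q.E.D.

Let $\xi$ be a left scheme row and let $b\in L$. We call $\xi+b$ *admissible* if its left components are at least $0$ and its right components are at least $-M$. Its *deficit set* then consists of the right columns in which it is at most $-\varepsilon^3/2$. For a right scheme row we interchange the sides.

## 4. THE LAST ELIMINATION

Let $q$ be an odd prime. Take $N=q^2$, $M=70$ and $t=q$, and index the components by the points $(X,Y)$ of the plane $\mathbb F_q^2$. The scheme has one pair for each of the following *curves*.

(i) For each of the $q^3$ graphs $Y=\alpha X^2+\beta X+\gamma$, the vector $f$ is $-1$ at the point $(\alpha,\beta)$ and $3$ elsewhere. The vector $g$ is $-2$ on the graph and $70$ off it.

(ii) For each of the $q$ vertical lines, $f=\mathbf 1$. The vector $g$ is $1$ on the line and $70$ off it.

The matrix $A$ has $m=4q^3+2q^2+2q$ rows and $n=2q^2$ columns.

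**Lemma 4.1**

This scheme is $3$-safe.

**Proof:**

Any two components of any $f_i$ have sum at least $2$. The same is true of $f(v)$ when $|v|=1$, so (S1) holds with $r_1=1$.

Suppose that $f(v)\ge-\frac12\mathbf 1$ and that $g(v)$ is low at three points. If $\mu_l$ is the total weight of the curves missing the point $l$, then $g_l(v)\ge-2+72\mu_l$. Hence $\mu_l<\frac1{24}$ at each of the three points. Three distinct points lie on at most one curve. There is therefore a single curve through all three, with weight greater than $\frac78$.

If this curve is a graph, then the component $(\alpha,\beta)$ of $f(v)$ is less than $-\frac78+\frac38=-\frac12$, contrary to assumption.

If it is a vertical line, then no graph contains two of the three points. Every $g_i$ then has sum at least $3$ over these points, so they cannot all be low.

Thus (S2) holds with $r_2=2$.

Q.E.D.

**Theorem 4.2**

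For this matrix $\nu(0)\le m^{13}$, while every one-dimensional subspace $L$ satisfies

$$\nu(L)\ge q^{q/4}=2^{\Omega(m^{1/3}\log m)}.$$

**Proof:**

The first assertion follows from Theorem 3.1 and Lemma 4.1.

Let $b=(b^1;b^2)$ span $L$, with $\|b\|_\infty=1$. Changing its sign and interchanging the sides if necessary, we may assume that $b^1$ equals $1$ at some point $(\alpha,\beta)$. Consider the following $2q$ vectors, formed from left scheme rows $\xi$:

$$\xi+b\quad\text{for the $q$ graphs with these values of $\alpha$ and $\beta$},$$

$$\xi-b\quad\text{for the $q$ vertical lines}.$$

All of them are admissible.

Each point $l$ lies on one of these graphs and on one vertical line. The two corresponding vectors have right components

$$-2\varepsilon^3+b^2_l\qquad\text{and}\qquad\varepsilon^3-b^2_l$$

at $l$. Their sum is $-\varepsilon^3$, so one of them is at most $-\varepsilon^3/2$. The $2q$ deficit sets therefore cover all $q^2$ points, and one of our vectors, say $a=\xi\pm b$, has a deficit set with at least $q/2$ elements.

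Apply Lemma 3.3 to $a$, and give $\xi$ weight $1$. We obtain $w\ge0$ with $wA=\xi-a\in L$, and $w$ uses at least $q/2$ different repair rows.

The row $\xi$ and the $n$ rows of Lemma 3.3 span $\mathbb R^n$. The vectors supported on these $n+1$ rows and satisfying $wA\in L$ therefore form a space of dimension $(n+1)-(n-1)=2$. So $w$ lies in a face of $C(L)$ of dimension at most two, and is a sum of at most two extreme vectors. One of these uses at least $q/4$ of the repair rows, and Lemma 3.2 applies.

Q.E.D.

## 5. A NEARLY EXPONENTIAL BOUND

To obtain a larger bound we examine an earlier stage of the elimination. Let $k\ge3$ and $N$ be integers with $N^{1-2/k}\ge5000$, and put

$$D=\lfloor N^{1-2/k}\rfloor,\qquad\rho=\lfloor D/1020\rfloor,\qquad z=30\rho,\qquad K=3k,\qquad M=K+1,\qquad t=2 .$$

Before defining the scheme we need two lemmas, both of a familiar kind.

**Lemma 5.1**

There are $D$-element subsets $\Gamma_1,\dots,\Gamma_N$ of $\{1,\dots,N\}$, no $k$ of which have $k$ elements in common.

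**Proof:**

Choose them independently and uniformly. The probability of failure is at most $\binom Nk^2(D/N)^{k^2}<N^{2k}N^{-2k}=1$.

Q.E.D.

**Lemma 5.2**

There are vectors $\eta_1,\dots,\eta_N\in\{0,1\}^N$ with the following property. For every set $Z$ of $z$ indices and every subspace $U\subseteq\mathbb R^Z$ of dimension at most $\rho$, there is an $i$ such that the restriction of $\eta_i$ to $Z$ differs from every vector of $U$ in more than $\rho$ components.

**Proof:**

The *zero pattern* of a list of polynomials at a point records which of them vanish there. Rónyai, Babai and Ganapathy [14] proved that $h$ polynomials of degree at most $\Delta$ in $j$ variables have at most $\binom{h\Delta+j}{j}$ zero patterns.

An $N\times z$ matrix of rank at most $\rho$ is a product of an $N\times\rho$ and a $\rho\times z$ matrix. Its entries are thus quadratic polynomials in at most $2\rho N$ variables. The number of zero patterns of such matrices is at most

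$$\binom{62\rho N}{2\rho N}\le(31e)^{2\rho N}<2^{14\rho N}.$$

Suppose the property fails for $Z$. Then the $0/1$ matrix formed by the restrictions of the $\eta_i$ agrees with a matrix of rank at most $\rho$, except in at most $\rho$ places in each row. It can be recovered from the zero pattern of that matrix by changing at most $\rho$ entries in each row. There are at most $(30e)^{\rho N}<2^{7\rho N}$ ways to make such changes.

For independent uniform $\eta_i$, failure for a given $Z$ therefore has probability at most $2^{21\rho N}/2^{30\rho N}$. There are fewer than $2^N$ sets $Z$, so some choice succeeds for all of them.

Q.E.D.

The scheme consists of the following pairs. We give a name to the rows of $A$ arising from each kind.

(i) *Source rows.* For $j=1,\dots,N$, let $f=\mathbf 1-K\delta_j$, and let $g$ be $-1$ on $\Gamma_j$ and $K$ elsewhere.

(ii) *Plain rows.* Let $f=\mathbf 1$ and $g=K\mathbf 1$. This gives one left row and one right row.

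(iii) *Test rows.* For $i=1,\dots,N$, let $f=\mathbf 1$ and $g=K\mathbf 1+\eta_i$.

The matrix $A$ has $m=10N+2$ rows and $n=2N$ columns.

**Lemma 5.3**

This scheme is $7k$-safe.

**Proof:**

Let $|v|=1$, and let $v_j$ be the weight of source $j$. Then $f_j(v)=1-Kv_j$, which is low only if $v_j>1/(6k)$. So (S1) holds with $r_1=6k$.

If $f(v)\ge-\frac12\mathbf 1$, then every $v_j\le1/(2k)$. Let $\mu_l$ be the total weight of all pairs other than the sources $j$ with $l\in\Gamma_j$. We have $g_l(v)\ge-1+(K+1)\mu_l$, so a low component has $\mu_l<1/(2k)$.

If $k$ components were low, the sources whose sets contain all $k$ indices would have total weight greater than $\frac12$. But there are at most $k-1$ such sources, each of weight at most $1/(2k)$. So (S2) holds with $r_2=k$.

Q.E.D.

When $L$ has large dimension, a vector using many repair rows might split into extreme vectors which each use few. The test rows are there to prevent this.

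**Lemma 5.4**

Let $\dim L\le\rho-2$. Suppose $\xi$ is a source or plain row, $b\in L$, and $\xi+b$ is admissible with a deficit set of at least $z$ elements. Then $\nu(L)>2^\rho$.

**Proof:**

We may assume that $\xi$ is a left row. Let $Z$ consist of $z$ columns from the deficit set. Let $U$ be spanned by the restrictions of $L$, $\xi$ and $\mathbf 1$ to these columns, so that $\dim U\le\rho$. Choose $i$ by Lemma 5.2, and let $\zeta$ be the $i$-th left test row.

The vector $a=\xi+b+\zeta/(4M)$ satisfies the hypotheses of Lemma 3.3 and is at most $-\varepsilon^3/4$ on $Z$. We obtain $w\in C(L)$, with $wA=-b$, which gives $\zeta$ positive weight. The rest of its support consists of $\xi$, right repair rows (one copy of each), and slack rows which vanish on $Z$.

Write $w$ as a sum of extreme vectors, and let $w^*$ be one which uses $\zeta$. Let $p^*$ denote its repair weights. Restricting $w^*A\in L$ to $Z$ shows that the restriction of

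$$w^*_\zeta\,\varepsilon^3\eta_i+p^*$$

belongs to $U$. By the choice of $i$, the vector $p^*$ has more than $\rho$ nonzero components. Now apply Lemma 3.2.

Q.E.D.

In the next two lemmas we assume that

$$\dim L\le\rho-2\qquad\text{and}\qquad\nu(L)\le2^\rho. \tag{5.1}$$

Every deficit set arising from a source or plain row then has fewer than $z$ elements. From here on $l$ ranges over all $n$ columns.

**Lemma 5.5**

Assume (5.1), and let $b$ be a nonzero element of $L$.

(a) Fewer than $4z$ components satisfy $|b_l|\ge M\varepsilon^3\|b\|_\infty$.

(b) If $\tau\ge0$, $b\ge-\tau\mathbf 1$ and $\|b\|_\infty>K\tau$, then more than $D-z$ components satisfy $b_l\ge\varepsilon^3\|b\|_\infty/(2K)$.

**Proof:**

(a) Scale so that $\|b\|_\infty=1$. The four vectors $\xi\pm b$, with $\xi$ a plain row, are admissible. A column with $|b_l|\ge(K+1)\varepsilon^3$ belongs to one of their deficit sets.

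(b) Scale $b$ and $\tau$ so that $\|b\|_\infty=K$. Then $b\ge-\mathbf 1$, and some component equals $K$, say the $j$-th on the left. If $\xi$ is the $j$-th left source row, then $\xi+b$ is admissible. In the right columns $\Gamma_j$ it equals $-\varepsilon^3+b_l$. More than $D-z$ of these columns lie outside its deficit set, and in them $b_l>\varepsilon^3/2$.

Q.E.D.

We shall use the following estimate. If $X_1,\dots,X_h$ are centered Gaussian variables, not necessarily independent, with variances at most $\sigma^2$, then

$$\mathbb E\max_iX_i^2\le4\sigma^2\ln(2h). \tag{5.2}$$

This follows from Jensen's inequality, since $\mathbb E\exp(X_i^2/4\sigma^2)\le\sqrt2$. Put

$$\Lambda=\ln(2n),\qquad H=3000\,M^4n\Lambda/D .$$

**Lemma 5.6**

Assume (5.1). Let finitely many nonzero vectors $b^{(i)}\in L$ and numbers $\tau_i\ge0$ satisfy

$$b^{(i)}\ge-\tau_i\mathbf 1,\qquad\sum_i\tau_i\le2,\qquad\sum_i|b^{(i)}_l|\le5\quad\text{for every }l .$$

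Then $\sum_i\|b^{(i)}\|_\infty\le H$.

**Proof:**

Put $h_i=\|b^{(i)}\|_\infty$. With independent standard Gaussian variables $G_i$, form the random vector

$$b=\sum_iG_i\,b^{(i)}/\sqrt{h_i}\ \in L .$$

Its $l$-th component has variance

$$\sigma_l^2=\sum_i(b^{(i)}_l)^2/h_i\le5 .$$

By (5.2) and Markov's inequality, $\|b\|_\infty^2\le80\Lambda$ with probability at least $\frac34$.

Call the column $l$ *wide* if $\sigma_l^2\ge320M^2\varepsilon^6\Lambda$. For such a column $|b_l|\ge\sigma_l/2$ with probability greater than $\frac12$. Hence, with probability at least $\frac14$, we have $b\ne0$ and $|b_l|\ge M\varepsilon^3\|b\|_\infty$. Taking expectations in Lemma 5.5(a), we find that at most $16z$ columns are wide.

Let $I=\{i\mid h_i>K\tau_i\}$. By Lemma 5.5(b), each $i\in I$ has $b^{(i)}_l\ge\varepsilon^3h_i/(2K)$ in at least $D-17z\ge D/2$ columns which are not wide. Summing $\sigma_l^2$ over all columns which are not wide gives

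$$\frac D2\cdot\frac{\varepsilon^6}{4K^2}\sum_{i\in I}h_i\ \le\ 320M^2\varepsilon^6\Lambda n .$$

Thus $\sum_{i\in I}h_i\le2560M^4n\Lambda/D$. The remaining $h_i$ have sum at most $2K$.

Q.E.D.

We can now prove the main theorem.

**Theorem 5.7**

Let $k\ge3$ and $N^{1-2/k}\ge5000$. The matrix of this section, which has $m=10N+2$ rows, satisfies $\nu(0)\le m^{28k+1}$. Every subspace $L$ whose dimension $s$ satisfies $1\le s\le N^{1-2/k}/5000$ has

$$\nu(L)\ \ge\ \frac12\exp\left(\frac{10^{-10}\,s^2}{k^4\,N^{1+2/k}\,\ln^2N}\right). \tag{5.3}$$

**Proof:**

The first assertion follows from Theorem 3.1 and Lemma 5.3.

Since $\rho\ge4$, we have $\rho-2\ge(\rho+1)/4\ge N^{1-2/k}/4080\ge s$. If $\nu(L)>2^\rho$, then $\nu(L)>2^s$, and (5.3) follows because $s\le N$. We may therefore assume (5.1).

Let $F$ be the face of $C(L)$ consisting of the vectors supported on the two plain rows and the slack rows. For $w\in F$, let $\tau(w)$ be the total weight of the plain rows. Their components lie between $0$ and $1$, so

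$$-wA\ge-\tau(w)\mathbf 1 . \tag{5.4}$$

Take $b\in L$ with $\|b\|_\infty=1$. The sum of the two plain rows is at least $\mathbf 1$. We may therefore give each of them weight $1$ and choose nonnegative slack weights so that $-wA=b$.

Write this $w$ as a sum of extreme vectors $w^{(i)}\in F$, and put $b^{(i)}=-w^{(i)}A$ and $\tau_i=\tau(w^{(i)})$. Then $\sum b^{(i)}=b$ and $\sum\tau_i=2$. By (5.4),

$$\sum_i|b^{(i)}_l|\le\sum_i(b^{(i)}_l+2\tau_i)\le5 .$$

Discard any $b^{(i)}$ which is zero. Lemma 5.6 and the Cauchy-Schwarz inequality give

$$\sum_i\|b^{(i)}\|_2\le\sum_i\sqrt{\|b^{(i)}\|_\infty\|b^{(i)}\|_1}\le\sqrt{5nH}. \tag{5.5}$$

Let $V$ be the set of unit vectors $-wA/\|wA\|_2$, where $w$ is extreme in $F$ and $wA\ne0$. It has at most $\nu(L)$ elements and does not depend on $b$. Take the scalar product of $b=\sum b^{(i)}$ with $b$, and use (5.5). After rescaling we have, for every $b\in L$,

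$$\|b\|_2^2\le\sqrt{5nH}\ \|b\|_\infty\ \max_{\omega\in V}|b\cdot\omega| .$$

Now let $b$ be a standard Gaussian vector in $L$. The left side has expectation $s$, and each $b_l$ and each $b\cdot\omega$ has variance at most $1$. By the Cauchy-Schwarz inequality and (5.2),

$$s^2\le5nH\cdot4\Lambda\cdot4\ln(2\nu(L)).$$

Hence

$$\ln(2\nu(L))\ge\frac{s^2D}{240000\,M^4n^2\Lambda^2}.$$

Substituting $D\ge\frac12N^{1-2/k}$, $M\le4k$, $n=2N$ and $\Lambda\le2\ln N$ gives (5.3).

Q.E.D.

**Corollary 5.8**

(a) For each fixed $\theta\in(0,1)$ and all large $m=10N+2$, there is an integer matrix with $m$ rows and $\nu(0)\le m^{O(1/\theta)}$ for which Kohler's method, in every basis, holds at least $2^{m^{1-\theta}}$ inequalities at some stage.

(b) For all large $m=10N+2$, there is such a matrix with $\nu(0)\le m^{O(\log m)}$ for which the corresponding lower bound is $2^{\Omega(m/\log^6m)}$.

**Proof:**

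Consider the stage at which $s_0=\lfloor N^{1-2/k}/5000\rfloor$ eliminations remain. The exponent in (5.3) is then $\Omega\big(N^{1-6/k}/(k^4\ln^2N)\big)$, with an absolute constant. For (a) take $k=\lfloor6/\theta\rfloor+1$. For (b) take $k=\lceil\ln N\rceil$.

Q.E.D.

## 6. THE REMOVAL OF DEGENERACY

Our matrices have repeated rows, but the conclusions do not depend on this.

**Theorem 6.1**

Let $A$ be the matrix of Theorem 4.2 or Theorem 5.7. Every matrix sufficiently close to $A$ satisfies the bounds of that theorem. In particular, they hold for a rational matrix in which every $n$ rows are independent.

**Proof:**

Suppose that matrices $A_i\to A$ have vectors $w_i\ge0$, with $|w_i|=1$ and $w_iA_i=0$, which vanish on more than $2r$ of the perturbed slack rows. A limit point of the $w_i$ would contradict Theorem 3.1. The first assertion of that theorem therefore holds near $A$, and the count of supports is unchanged.

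For the lower bound, fix $s$, and let $\nu_s$ be the least value of $\nu(L)$ for $A$ over subspaces of dimension $s$. Suppose that $A_i\to A$, and that the cone $C_i$ defined by $A_i$ and some $s$-dimensional $L_i$ has fewer than $\nu_s$ extreme half-lines. Passing to a subsequence, we may assume that $L_i\to L$, that the number of extreme half-lines is constant, and that the extreme vectors with $|w|=1$ converge. Their limits belong to $C(L)$.

Since $A$ has rank $n$, the subspaces $\{w\mid wA_i\in L_i\}$ eventually have dimension $m-n+s$, and they converge to $\{w\mid wA\in L\}$. Every strictly positive $w\in C(L)$ with $|w|=1$ is therefore a limit of normalized elements of the $C_i$. It lies in the convex hull of the limits of their extreme vectors.

Strictly positive vectors are dense in $C(L)$, because $C(0)$ contains one: give the scheme rows weight $1$, give the repair rows a large common weight, and cancel the sum with the slack rows. So $C(L)$ is generated by fewer than $\nu_s$ vectors, which is a contradiction. There are only finitely many values of $s$, and the theorem follows.

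Q.E.D.

## 7. COMPARISON WITH OTHER RESULTS

Kohler's method is closely related to Chernikov's [5] and to the Double Description Method [11]. The order of the steps is known to matter greatly in practice. Rules for choosing it are studied by Burton [4] and, recently, by Khanna [8].

The closest lower bounds known to us are those of Avis, Bremner and Seidel [1] and of Bremner [3], for incremental convex hull algorithms. Bremner gives polytopes for which, under every order of insertion, the last intermediate hull has superpolynomially many facets. His bound is a power of the final number of facets, with an exponent proportional to the square root of the dimension.

In our notation, omitting points from a hull corresponds to taking $L$ to be spanned by *rows of $A$* (see Section 8). A bound for every order thus concerns finitely many subspaces. Theorems 4.2 and 5.7 concern all subspaces of the given dimensions. We know of no earlier superpolynomial bound, in terms of input and output size, which holds for Kohler's method in every basis.

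Several ingredients are borrowed.

(i) The idea of concealing exponentially many vertices behind further constraints comes from the dwarfed polytopes of [1]. Repeating a row is the wedge construction [9].

(ii) Graphs of polynomials are a standard family of sets with small intersections, as in [12]. Lemma 5.1 is the usual random construction for Zarankiewicz's problem [6].

(iii) Lemma 5.2 is a form of Valiant's matrix rigidity [15]. For the rigidity of $0/1$ matrices over the reals see Pudlák and Rödl [13].

(iv) The last step of Theorem 5.7 adapts the way in which Figiel, Lindenstrauss and Milman [7] bound the number of vertices of a polytope.

Our results have three limitations.

(1) They apply to methods which construct the intermediate projections. The final cones are easy to find by other means, since Theorem 3.1 leaves only $m^{4r+1}$ supports to examine. For the nondegenerate matrices of Theorem 6.1 the polytope $\{w\in C(0)\mid|w|=1\}$ is simple. Pivoting from one vertex [2] then lists all of them in a number of arithmetic operations polynomial in $m$ and $\nu(0)$. On these examples Kohler's tentative preference for elimination over pivoting [10, Section 7] is reversed.

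(2) For particular $B$ and $d$ a smaller intermediate system may exist. Lemma 2.1 excludes this when $B=I$ and $d=0$.

(3) The degree of the polynomial in Corollary 5.8(a) grows as $\theta$ decreases. We have not determined whether a polynomial final size is compatible with an intermediate size of $2^{\Omega(m)}$ in every basis.

## 8. APPLICATIONS

**(i) Linear Programs With Varying Right-Hand Sides**

Let $A$ be the matrix of Section 4. For every $b\ne0$, the two polyhedra

$$\{w\ge0\mid wA=b\}\qquad\text{and}\qquad\{w\ge0\mid wA=-b\}$$

have together at least $q^{q/4}-m^{13}$ vertices, although their common recession cone has at most $m^{13}$ extreme half-lines. Indeed, if $L$ is spanned by $b$, each extreme half-line of $C(L)$ either is extreme in $C(0)$ or contains a vertex of one of these polyhedra.

**(ii) Lifting The Vertices Of A Polytope**

For every sufficiently large prime $q$ there is a simplicial polytope, with $m=4q^3+2q^2+2q$ vertices and at most $m^{13}$ facets, which has the following property. *If its vertices are given heights in one new dimension, and the heights are not the values of an affine function, then the convex hull of the lifted points has at least $q^{q/4}$ facets.*

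To see this, take the nondegenerate form of the matrix of Section 4. Choose a basis $w^0,w^1,\dots,w^{m-n-1}$ of the solutions of $wA=0$ with $w^0>0$, and put

$$P_i=(w^1_i/w^0_i,\ \dots,\ w^{m-n-1}_i/w^0_i),\qquad i=1,\dots,m .$$

The formula $w_i=w^0_i\varphi(P_i)$ identifies affine functions $\varphi$ with solutions of $wA=0$. The facets of the convex hull therefore correspond to the extreme half-lines of $C(0)$. Every nonzero solution has at most $m-n-1$ zeros, so the hull is simplicial.

Heights $h_i$ which are not affine enlarge this space of solutions by the vector $\bar w=(w^0_ih_i)$, where $\bar wA\ne0$. The lifted hull has $\nu(L)$ facets, $L$ being spanned by $\bar wA$, and the bound follows.

It remains to check that each $P_i$ is a vertex. Give it height $1$ and the other points height $0$. Then $L$ is spanned by the $i$-th row of $A$, and the lifted hull is a pyramid over the hull of the other points. That hull thus has at least $q^{q/4}-1$ facets, which exceeds $m^{13}$ for large $q$. Omitting $P_i$ therefore changes the polytope.

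**(iii) The Double Description Method**

The last argument also shows that any method which inserts the points $P_i$ one at a time, keeping all facets of the current hull, holds $2^{\Omega(m^{1/3}\log m)}$ facets before its last insertion. This is so in every order, although the final hull is simplicial and has at most $m^{13}$ facets.

**(iv) Eliminating Several Variables At Once**

Let $s_0$ be as in the proof of Corollary 5.8. Suppose a method eliminates blocks of at most $s_0/2$ variables, in any basis, and finds all extreme half-lines after each block. It must stop at some subspace of dimension between $s_0/2$ and $s_0$. The exponent in (5.3) is reduced by a factor of at most four, so both conclusions of Corollary 5.8 hold for this method too.
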